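\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{The Exact Reachable Set of Isospectral Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the covariances that the differential Lyapunov equation reaches in a given time when its symmetric gain has prescribed eigenvalues. The dimension, the eigenvalues and the positive definite initial covariance are arbitrary. Sabbagh and Georgiou found a necessary majorization condition, which is sufficient for isotropic initial data. We show that majorization becomes necessary and sufficient when it is imposed on the growth rates of an entire matrix function that interpolates the transition matrix. This function can be chosen in a fixed finite-dimensional family, which yields an exact parametrization of the reachable set. Every reachable covariance is attained by a piecewise real-analytic gain with at most $n-1$ switches in dimension $n$. Moreover, any integrable symmetric gain can be replaced, without changing its transition matrix, by one whose eigenvalues are frozen at their time averages.
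\end{abstract}

\section{Introduction}\label{sec:intro}

We study the reachable set of the Lyapunov equation
\begin{equation}\label{eq:lyap}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t,\qquad t\in[0,T],
\end{equation}
when the symmetric gain $A_t$ must keep the eigenvalues of a given matrix $D$. The equation describes the covariance of an ensemble driven by a common quadratic potential. Gains with constant spectrum arise when the shear applied to such an ensemble is minimized \cite{SEAG}.

The reachability question was posed by Sabbagh and Georgiou \cite{SG}. Their main theorem \cite[Theorem 9]{SG} states that a reachable covariance satisfies
\begin{equation}\label{eq:SG}
\log\bl(\Sigma_T)\prec\log\bl(\Sigma_0)+2T\bl(D),
\end{equation}
where $\bl$ lists eigenvalues in decreasing order and $\prec$ denotes majorization. They proved the converse for $\Sigma_0=cI$, and obtained further conditions by time reversal. They left open both the reachable set from a general $\Sigma_0$ and the set of reachable transition matrices.

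We characterize both sets, in all dimensions and for all spectra (Theorem~\ref{thm:main}). The method is to multiply the gain by a complex number $z$, so that the transition matrix becomes an entire function of $z$. Such a function has a vector of exponential growth rates. One majorization relation on this vector decides exactly which eigenvalue schedules can generate the function (Theorem~\ref{thm:real}). We then show that a finite-dimensional family of these functions already takes all the possible values at $z=1$. This gives a parametrization of the reachable set, boundary included, and a bound of $n-1$ on the number of switches.

Several earlier results are close to this problem. Controls ranging over an adjoint orbit were treated by convexity in the work of Khaneja, Brockett and Glaser on spin systems \cite{KBG}. There the target is a coset, which corresponds to the case $\Sigma_0=cI$. If only $\tr(A_t^2)$ is constrained, one obtains the $K+P$ problem, whose normal extremals are products of two exponentials \cite{BCG}. This covers traceless $2\times2$ gains, for which the optimal synthesis is known \cite{BR}; see also \cite{LB}. For $n\ge3$ the convex hull of the control set is no longer a Euclidean ball. Reachable covariances and transition matrices under feedback without spectral constraints are studied in \cite{LZT}.

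Our tools have classical sources. Theorem~\ref{thm:real} refines, for real entire functions, Potapov's representation of inner matrix functions by multiplicative integrals \cite{Potapov}, by prescribing the eigenvalues of the integrand. Its proof is modeled on the factorizations of loop groups \cite{PS}, on diagonal forms over $H^\infty$ \cite{Nordgren}, and on piecewise linear paths in Euclidean buildings \cite{KM}. The Lax equation for minimizers of smooth costs is from \cite{SEAG,SG}. It belongs to the family of Bloch--Iserles flows, which Li and Tomei solved by factorization \cite{LT}. The matrix polynomials that define our finite-dimensional family play the role of the polynomial Killing fields of \cite{BFPP}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:motivation} explains why the eigenvalues of $\Sigma_T$ cannot settle it. Section~\ref{sec:conditions} contains the two theorems. The lemmas are in Section~\ref{sec:lemmas} and the proofs of the theorems in Section~\ref{sec:proofs}. Section~\ref{sec:consequences} draws consequences for reachable spectra and minimum time, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

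\subsection*{Notation}

Throughout, $n\ge2$. We write $\mathbb S^n$ for the real symmetric matrices, $\mathbb S^n_{++}$ for the positive definite ones, and $O(n)$ for the orthogonal group. The vectors $\bl(A)$ and $\bs(X)$ list eigenvalues and singular values in decreasing order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The matrix of $k\times k$ minors of $X$ is $\wedge^kX$, so that $\|\wedge^kX\|=\sigma_1(X)\cdots\sigma_k(X)$.

For $\xi\in\mathbb R^n$, let $\xi^\downarrow$ be its decreasing rearrangement and $s_k(\xi)$ the sum of its $k$ largest entries. We write $\xi\prec\eta$ if $s_k(\xi)\le s_k(\eta)$ for all $k$, with equality for $k=n$. Equivalently, $\xi$ is a convex combination of permutations of $\eta$ \cite[Chapter II]{Bhatia}. We put
\[
E_\xi(z)=\diag(e^{z\xi_1},\dots,e^{z\xi_n}).
\]

The \emph{axis} is the imaginary axis. A matrix function $G$ is \emph{real} if $G(\bar z)=\overline{G(z)}$. We set $G^\sharp(z)=G(-\bar z)^*$, which equals $G(z)^*$ on the axis. We call $G$ \emph{regular at infinity} if it is holomorphic and invertible on a neighborhood of $\infty$ in the Riemann sphere, the point $\infty$ included.

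\section{The Reachability Problem}\label{sec:problem}

A \emph{gain} is an integrable map from a compact interval to $\mathbb S^n$. Its transition matrix is the final value of the solution of $\dot X_t=A_tX_t$ that starts at $I$. A gain with transition matrix $X$ steers $\Sigma_0$ to $X\Sigma_0X^\top$.

Fix $T>0$ and $D=\diag(\bl_D)$, with $\bl_D\in\mathbb R^n$ in decreasing order. The eigenvalues may be repeated and the trace is arbitrary. A gain on $[0,T]$ is \emph{admissible} if
\begin{equation}\label{eq:control}
A_t=U_tDU_t^\top,\qquad U_t\in O(n)\text{ measurable}.
\end{equation}
Orthonormal eigenvectors can be selected measurably, so up to a null set \eqref{eq:control} just says that $\bl(A_t)=\bl_D$.

\begin{problem}[\cite{SG}]\label{prob}
Given $\Sigma_0\in\mathbb S^n_{++}$, find the set $\cR(\Sigma_0,D,T)$ of covariances to which admissible gains steer $\Sigma_0$. Find also the set of transition matrices of admissible gains.
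\end{problem}

\section{Motivation: From Eigenvalues to Growth Rates}\label{sec:motivation}

We recall the estimate behind \eqref{eq:SG}, see \cite[Lemmas 17, 19 and 20]{SG}. If $\dot X_t=A_tX_t$, then $\wedge^kX_t$ solves a linear equation with a symmetric coefficient $A_t^{[k]}$, whose largest eigenvalue is $s_k(\bl(A_t))$. Hence the transition matrix $X$ of any gain satisfies
\begin{equation}\label{eq:basic}
\log\bs(X)\prec\int\bl(A_t)\,dt .
\end{equation}
The equality case shows that no condition on $\bl(\Sigma_T)$ alone can solve Problem~\ref{prob} beyond the isotropic case.

\begin{proposition}\label{prop:nospec}
If $\Sigma_0$ is not a multiple of $I$, then $\cR(\Sigma_0,D,T)$ is not invariant under orthogonal conjugation.
\end{proposition}

\begin{proof}
Let $\ell=\log\bl(\Sigma_0)$ and choose $k$ with $\ell_k>\ell_{k+1}$. A constant gain commuting with $\Sigma_0$ reaches the logarithmic spectrum $\ell+2T\bl_D$. Consider any admissible gain whose endpoint $\Sigma_T$ has this spectrum.

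Put $y_t=\wedge^k(X_t\Sigma_0^{1/2})v$, where the unit vector $v$ maximizes $\|y_T\|$. Then
\[
\log\|y_0\|\le\tfrac12s_k(\ell),\qquad
\tfrac{d}{dt}\log\|y_t\|\le s_k(\bl_D),\qquad
\log\|y_T\|=\tfrac12s_k(\ell)+Ts_k(\bl_D).
\]
Both inequalities must be equalities. Thus $y_t$ is an eigenvector of $A_t^{[k]}$ for a.e.\ $t$, and its direction is constant. Also $y_0$ and $y_T$ span the top eigenspaces of $\wedge^k\Sigma_0$ and $\wedge^k\Sigma_T$, which are one-dimensional. So the first $k$ eigenvectors of $\Sigma_T$ span the same subspace as those of $\Sigma_0$. This property is not invariant under conjugation of $\Sigma_T$.
\end{proof}

We will apply majorization to an object that retains the eigenvectors. The \emph{response} $F(z)$ of a gain is the final value of the solution of
\[
\dot X_t=zA_tX_t,\qquad z\in\mathbb C,
\]
that starts at $I$. The transition matrix is $F(1)$. Since $zA_t$ is skew-Hermitian on the axis, every response belongs to
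\[
\cU=\{F:\ F\text{ is real, entire, of exponential type},\ F(0)=I,\ F^\sharp F=I\}.
\]
The set $\cU$ is a group, with $F(z)^{-1}=F(-z)^\top$, and it is closed under transposition. The \emph{type} $\bn(F)\in\mathbb R^n$ of $F\in\cU$ is defined by
\begin{equation}\label{eq:type}
\nu_1(F)+\dots+\nu_k(F)=\limsup_{x\to+\infty}\frac1x\log\|\wedge^kF(x)\|,\qquad 1\le k\le n.
\end{equation}
Lemma~\ref{lem:smith} shows that its entries are finite and in decreasing order. Applying \eqref{eq:basic} to $xA_t$ gives, for the response of any gain,
\begin{equation}\label{eq:necessary}
\bn(F)\prec\int\bl(A_t)\,dt .
\end{equation}

\section{Exact Conditions for Isospectral Controllability}\label{sec:conditions}

We first define the finite-dimensional family. Set $m=n(n-1)/2$. Let $\cP$ be the real vector space of complex $n\times n$ matrix polynomials of degree at most $m$ that are Hermitian on the axis. Call $N\in\cP$ \emph{simple} if $N(z)$ has $n$ distinct eigenvalues for some $z$, and hence for all but finitely many $z$.

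Rellich's theorem states that a holomorphic matrix family which is Hermitian for real values of the parameter has, locally, holomorphic eigenvectors that form an orthonormal basis for those values \cite[Section II.6]{Kato}. Apply it to $\zeta^mN(i/\zeta)$ at $\zeta=0$. This gives
\begin{equation}\label{eq:rellich}
N=Q^{-1}\Delta Q,\qquad \Delta\text{ diagonal},\quad Q\text{ regular at infinity},\quad Q^\sharp Q=I .
\end{equation}
In particular, the eigenprojections $P_1(z),\dots,P_n(z)$ of a simple $N$ are holomorphic at infinity. A \emph{generator} is a real function of the form
\[
H(z)=\gamma_1P_1(z)+\dots+\gamma_nP_n(z),\qquad N\in\cP\text{ simple},\quad\gamma\in\mathbb R^n .
\]
Its spectrum $\bl(H)=\gamma^\downarrow$ does not depend on $z$. A generator is specified by $n^2(m+1)+n$ real numbers and an ordering of the projections. By Lemma~\ref{lem:generator}, it has a unique factorization
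\begin{equation}\label{eq:FH}
e^{zH(z)}=R(z)F_H(z),\qquad R\text{ regular at infinity},\quad F_H\in\cU .
\end{equation}
For example, every constant $H\in\mathbb S^n$ is a generator, with $F_H(z)=e^{zH}$.

Our main result is the following solution of Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let $\Sigma_0,\Sigma_T\in\mathbb S^n_{++}$, and let $D$ and $T>0$ be arbitrary. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Sigma_T\in\cR(\Sigma_0,D,T)$.
\item[(ii)] Some gain $B$, on any interval, steers $\Sigma_0$ to $\Sigma_T$ and satisfies $\int\bl(B_t)\,dt\prec T\bl_D$.
\item[(iii)] $\Sigma_T=F(1)\Sigma_0F(1)^\top$ for some $F\in\cU$ with $\bn(F)\prec T\bl_D$.
\item[(iv)] $\Sigma_T=F_H(1)\Sigma_0F_H(1)^\top$ for some generator $H$ with $\bl(H)\prec T\bl_D$.
\item[(v)] Some admissible gain steers $\Sigma_0$ to $\Sigma_T$, and $[0,T]$ splits into at most $n$ intervals on each of which its $U_t$ is real-analytic up to the endpoints.
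\end{enumerate}
The same equivalences hold for transition matrices. That is, one may fix a matrix $X$ and require, in place of the endpoint condition, that the transition matrix, $F(1)$ or $F_H(1)$ be equal to $X$.
\end{theorem}

Condition (ii) restricts only the integral of the spectrum. It does not require $B_t$ to lie in the convex hull of the control set at any time. The equivalence of (i)--(iii) comes from the following converse of \eqref{eq:necessary}, which allows time-varying spectra and treats all $z$ simultaneously.

\begin{theorem}\label{thm:real}
Let $\mathbf d:[0,T]\to\mathbb R^n$ be integrable, with each $\mathbf d_t$ in decreasing order. A matrix function $F$ is the response of a gain with $\bl(A_t)=\mathbf d_t$ for a.e.\ $t$ if and only if
\[
F\in\cU\qquad\text{and}\qquad\bn(F)\prec\int_0^T\mathbf d_t\,dt .
\]
\end{theorem}

\section{Background and Technical Lemmas}\label{sec:lemmas}

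Let $H^\infty$ and $H^2$ be the Hardy spaces of the half-plane $\Re z>0$, and let $H^2_n=(H^2)^n$. The \emph{mean type} of $f\in H^\infty$ is $h(f)=\limsup_{x\to+\infty}x^{-1}\log|f(x)|$. We use four classical facts.

\begin{itemize}
\item[(F1)] For nonzero $f,g\in H^\infty$, the number $h(f)$ is finite, $h(fg)=h(f)+h(g)$, and $|f(z)|\le\|f\|_\infty e^{h(f)\Re z}$. This follows from Nevanlinna's factorization \cite[Theorems 9 and 10]{dB}.
\item[(F2)] If $f$ is entire of exponential type and $|f|\le1$ on the axis, then $|e^{-cz}f(z)|\le1$ on $\Re z\ge0$ for large $c$ (Phragm\'en--Lindel\"of, \cite[Theorem 6.2.4]{Boas}).
\item[(F3)] A nonzero closed subspace of $H^2_n$ that is invariant under multiplication by $H^\infty$ equals $\Theta H^2_r$. Here $\Theta$ is an $n\times r$ matrix over $H^\infty$ with $\Theta^*\Theta=I$ a.e.\ on the axis, and it is unique up to a constant unitary right factor (Beurling--Lax, \cite{Lax}).
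\item[(F4)] An invertible matrix over the Wiener algebra of a circle $|z|=\rho$ factors as $G_-\diag(z^{k_1},\dots,z^{k_n})G_+$, with integers $k_a$. The factors $G_\pm$ and their inverses belong to the algebra. They extend holomorphically to the interior for $G_+$, and to the exterior including $\infty$ for $G_-$ (Birkhoff factorization, \cite{GK}).
\end{itemize}

\subsection{Mean type and a diagonal form}

Let $K$ be the field of quotients of real functions in $H^\infty$. By (F1), $h$ extends to $K$ through $h(f/g)=h(f)-h(g)$. With $h(0)=-\infty$, it satisfies
\[
h(fg)=h(f)+h(g),\qquad h(f+g)\le\max\{h(f),h(g)\},\qquad h(e^{az})=a\quad(a\in\mathbb R).
\]
Let $\Gamma$ be the group of $n\times n$ matrices over $K$ whose entries have $h\le0$ and whose determinant has $h=0$.

For $G\in GL(n,K)$, define $\bn(G)$ by letting $\nu_1+\dots+\nu_k$ be the largest value of $h$ on the $k\times k$ minors of $G$. By (F2), $\cU\subset GL(n,K)$, and on $\cU$ this definition agrees with \eqref{eq:type}.

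\begin{lemma}[Diagonal form]\label{lem:smith}
Every $G\in GL(n,K)$ can be written as $G=VE_\xi Q$ with $V,Q\in\Gamma$ and $\xi\in\mathbb R^n$. In every such representation, $\bn(G)=\xi^\downarrow$.
\end{lemma}

\begin{proof}
Permute rows and columns to bring an entry with largest $h$ to position $(1,1)$. Clear its row and column by Gaussian elimination. The multipliers have $h\le0$, so the elementary matrices belong to $\Gamma$. Repeating this produces a diagonal matrix with nonzero entries $g_a$. Each $g_a$ is $e^{zh(g_a)}$ times an element with $h=0$, which gives the representation.

By the Cauchy--Binet formula, multiplication by an element of $\Gamma$ cannot increase $\nu_1+\dots+\nu_k$. Since $\Gamma$ is a group, it preserves this sum. Finally, $\bn(E_\xi)=\xi^\downarrow$.
\end{proof}

\begin{lemma}[Growth estimates]\label{lem:growth}
Let $F\in\cU$ and $\delta=\max_a|\nu_a(F)|$. Then:
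\begin{enumerate}
\item[(a)] $\log\bs(F(x))\prec x\bn(F)$ for all $x\ge0$, and $\|F(z)\|\le e^{\delta|z|}$ for all $z$.
\item[(b)] $F'(0)\in\mathbb S^n$ and $\bl(F'(0))\prec\bn(F)$.
\item[(c)] $\|F(z)-I-zF'(0)\|\le2e\,\delta^2|z|^2$ whenever $\delta|z|\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (F2) and then (F1) to $u^*(\wedge^kF)v$, for unit vectors $u,v$. This gives
\[
\|\wedge^kF(z)\|\le e^{s_k(\bn(F))\Re z},\qquad\Re z\ge0 .
\]
The same bound applies to $F^{-1}$, whose type is $(-\bn(F))^\downarrow$ by Lemma~\ref{lem:smith}. Hence equality holds for $k=n$. Together with $F(-z)^\top=F(z)^{-1}$, this proves (a).

Differentiating $F(-z)^\top F(z)=I$ at $0$ shows that $F'(0)$ is symmetric. Thus $\log\bs(F(x))=x\bl(F'(0))+O(x^2)$ as $x\downarrow0$, and (b) follows from (a).

If $\delta=0$, then $F=I$ by Liouville's theorem. Otherwise, Cauchy's estimate on $|z|=1/\delta$ bounds the $j$th Taylor coefficient of $F$ by $e\delta^j$. Summing over $j\ge2$ gives (c).
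\end{proof}

\subsection{Two factorizations}

\begin{lemma}[Entire factor]\label{lem:iwasawa}
Every $G\in GL(n,K)$ can be written as $G=RF$ with $R\in\Gamma$ and $F\in\cU$.
\end{lemma}

\begin{proof}
By transposition, it suffices to obtain the factors in the opposite order. Every nonzero scalar in $K$ is an exponential times an element with $h=0$. We may therefore clear denominators and assume that $G$ has entries in $H^\infty$.

Put $a=-h(\det G)\ge0$, and let $\mathcal M$ be the closure of $GH_n^2+e^{-az}H_n^2$. By (F3), $\mathcal M=\Theta H_n^2$. The matrix $\Theta$ is square because $\mathcal M$ contains $e^{-az}H_n^2$. The functions
\[
R=\Theta^{-1}G,\qquad\Psi=e^{-az}\Theta^{-1}
\]
multiply $H^2_n$ into itself, so their entries belong to $H^\infty$.

We first show that $\Theta$ can be taken in $\cU$. Almost everywhere on the axis, $\Theta=e^{-az}\Psi^\sharp$. The right side is holomorphic in the left half-plane and is $O(e^{a|z|})$ there. By Morera's theorem, $\Theta$ extends to an entire function of exponential type that is unitary on the axis. Normalize it by $\Theta(0)=I$. The space $\mathcal M$ is invariant under $f\mapsto\overline{f(\bar z)}$, so uniqueness in (F3) shows that $\Theta$ is real. Thus $\Theta\in\cU$, and $R$ is real.

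It remains to prove $h(\det R)=0$. The columns of $\Theta/(1+z)$ lie in $\mathcal M$. Hence there are square matrices $U_j,V_j$ over $H^2\cap H^\infty$ with
\[
Y_j=GU_j+e^{-az}V_j\longrightarrow\frac{\Theta}{1+z}\quad\text{in }H^2 .
\]
Since $\det Y_j-\det G\det U_j\in e^{-az}H^\infty$, we have $h(\det Y_j)\le-a$. Convergence in $H^2$ implies that the $Y_j$ converge pointwise and are uniformly bounded on $\Re z\ge1$. Applying (F1) to $\det Y_j(z+1)$ gives $|\det Y_j(x+1)|\le Ce^{-ax}$ for $x>0$, with $C$ independent of $j$. In the limit,
\[
|\det\Theta(x+1)|\le C(x+2)^ne^{-ax}.
\]
Therefore $h(\det R)=-a-h(\det\Theta)\ge0$. The reverse inequality holds because $R$ is bounded. So $G=\Theta R$ with $R\in\Gamma$.
\end{proof}

The next lemma is an instance of the global Birkhoff decomposition for this reality condition \cite{Brander}. We include a proof of the case we need.

\begin{lemma}[Analytic factorization]\label{lem:birkhoff}
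Let $Q$ be real and regular at infinity, with $Q^\sharp Q=I$. For every $\xi\in\mathbb R^n$ there is a unique factorization
\[
E_\xi Q=R_\xi F_\xi,\qquad R_\xi\text{ regular at infinity},\quad F_\xi\in\cU .
\]
Moreover $R_\xi(\infty)\in O(n)$, and both factors are real-analytic in $\xi$ with values in the Wiener algebra of a large circle.
\end{lemma}

\begin{proof}
Take a circle $|z|=\rho$ on and outside which $Q$ is holomorphic and invertible. Factor $G=E_\xi Q$ as $G_-ZG_+$ by (F4), where $Z=\diag(z^{k_a})$. The identity $G^\sharp G=I$ gives
\[
Z^\sharp G_-^\sharp G_-Z=(G_+G_+^\sharp)^{-1}
\]
on the circle. The $a$th diagonal entries of the two sides join to form an entire function. This function is positive at $0$ and is $O(|z|^{2k_a})$ at infinity, so $k_a\ge0$. The sum of the $k_a$ is the winding number of $\det G$, which is zero. Hence $Z=I$.

Normalize $G_+(0)=I$, and put $R_\xi=G_-$ and $F_\xi=G_+$. The formula $F_\xi=R_\xi^{-1}G$ extends $F_\xi$ to an invertible entire function of exponential type. By Liouville's theorem, $G$ has only one factorization into a factor regular at infinity and an invertible entire factor equal to $I$ at $0$. Now $G$ is real and $G=(G^\sharp)^{-1}$. By uniqueness, both factors have these two properties. Thus $F_\xi\in\cU$ and $R_\xi(\infty)\in O(n)$.

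Finally, the derivative of the multiplication map $(R,F)\mapsto RF$ sends $(R\alpha,\beta F)$ to $R(\alpha+\beta)F$. Here $\alpha$ contains only nonpositive powers of $z$, and $\beta$ only positive powers. This derivative is an isomorphism onto the matrix Wiener algebra. The analytic inverse function theorem gives the dependence on $\xi$.
\end{proof}

\subsection{Generators}

\begin{lemma}[Gains from a generator]\label{lem:generator}
Every generator $H$ has a unique factorization \eqref{eq:FH}, and $\bn(F_H)=\bl(H)$. Let $\xi:[0,T]\to\mathbb R^n$ be a continuous piecewise affine path from $0$ to $\bl(H)$. Then $F_H$ is the response of a gain
\begin{equation}\label{eq:gain}
A_t=O_t^\top\diag(\dot\xi_t)\,O_t ,
\end{equation}
where $O_t\in O(n)$ is real-analytic on each closed interval on which $\xi$ is affine.
\end{lemma}

\begin{proof}
Write $\gamma=\bl(H)$. We first diagonalize $H$ by a real function. Let $Z_c(z)$ be the spectral projections of $H(z)$ for its distinct eigenvalues $c$. They are real polynomials in $H$, so they are real and satisfy $Z_c^\sharp=Z_c$. The function
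\[
Y(z)=\sum_cZ_c(\infty)Z_c(z)
\]
satisfies $Y(\infty)=I$ and $YH=H(\infty)Y$. It follows that $Y^\sharp Y$ commutes with $H$. Choose $O\in O(n)$ with $OH(\infty)O^\top=\diag(\gamma)$, and put $Q=OY(Y^\sharp Y)^{-1/2}$, using the binomial series near infinity. Then $Q$ satisfies the hypotheses of Lemma~\ref{lem:birkhoff}, and $H=Q^{-1}\diag(\gamma)Q$.

That lemma gives $e^{zH}=(Q^{-1}R_\gamma)F_\gamma$. So $F_H=F_\gamma$ exists, and it is unique by Liouville's theorem. In $F_H=R_\gamma^{-1}E_\gamma Q$, the outer factors and their inverses are bounded near infinity. Hence $\bn(F_H)=\gamma$.

Abbreviate $R_t=R_{\xi_t}$ and $F_t=F_{\xi_t}$, so that $F_0=I$ and $F_T=F_H$. On each affine piece,
\[
\dot F_tF_t^{-1}=zR_t^{-1}\diag(\dot\xi_t)R_t-R_t^{-1}\dot R_t
\]
for large $z$. The left side is entire and vanishes at $0$. The right side is $zA_t+O(1)$ at infinity, where $A_t$ is given by \eqref{eq:gain} with $O_t=R_t(\infty)$. By Liouville's theorem, $\dot F_t=zA_tF_t$.
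\end{proof}

\begin{lemma}[Recognizing a generator]\label{lem:recognize}
Let $F\in\cU$. If $FNF^{-1}\in\cP$ for some simple $N\in\cP$, then $F=F_H$ for a generator $H$.
\end{lemma}

\begin{proof}
The matrices $N$ and $\widetilde N=FNF^{-1}$ have the same characteristic polynomial. By \eqref{eq:rellich}, we can write $N=Q^{-1}\Delta Q$ and $\widetilde N=\widetilde Q^{-1}\Delta\widetilde Q$ with the same $\Delta$. Then $\widetilde QFQ^{-1}$ commutes with $\Delta$, so it is diagonal.

Let $f_a$ be one of its diagonal entries. On some region $\rho<|z|<\infty$, it is holomorphic, has no zeros, and satisfies $\bigl|\log|f_a|\bigr|=O(|z|)$. Write $f_a=z^ke^{u}$, where $k$ is its winding number. By the Borel--Carath\'eodory inequality, the entire part of the Laurent series of $u$ is affine. Thus
\[
f_a=z^ke^{\gamma_az+g_a(z)},\qquad g_a\text{ holomorphic at infinity}.
\]
Since $|f_a|=1$ on the axis, $\gamma_a$ is real and $k=0$. Put $H=Q^{-1}\diag(\gamma)Q=\sum_a\gamma_aP_a$. Then $e^{zH}=RF$, where $R=Q^{-1}\diag(e^{-g_a})\widetilde Q$ is regular at infinity.

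It remains to show that $H$ is real. Write $\widehat G(z)=\overline{G(\bar z)}$. Since $F$ is real, $e^{z\widehat H}e^{-zH}=\widehat RR^{-1}$ is holomorphic at infinity. Multiplying by $\widehat P_b$ on the left and $P_a$ on the right shows that $e^{z(\gamma_b-\gamma_a)}\widehat P_bP_a$ is also holomorphic at infinity. This forces $\widehat P_bP_a=0$ whenever $\gamma_a\ne\gamma_b$. Therefore
\[
\widehat H-H=\sum_{a,b}(\gamma_b-\gamma_a)\widehat P_bP_a=0 .\qedhere
\]
\end{proof}

The last lemma explains the choice of the degree $m$. A limit of simple polynomials need not be simple, but a simple one can be recovered from the limit of the algebras they generate.

\begin{lemma}[Passing to the limit]\label{lem:limit}
Let $F_j\to F$ locally uniformly, with $F_j,F\in\cU$. Suppose that $N_j\in\cP$ is simple, and that $N_j$ and $F_jN_jF_j^{-1}$ are polynomials of degree at most one. Then $F=F_H$ for a generator $H$.
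\end{lemma}

\begin{proof}
Let $\mathcal W_j\subset\cP$ be the real span of
\[
(iz)^aN_j(z)^b,\qquad a\ge0,\quad 0\le b\le n-1,\quad a+b\le m .
\]
Its elements commute, and $F_j\mathcal W_jF_j^{-1}\subset\cP$. The listed polynomials are independent because $N_j$ is simple. Hence
\[
\dim\mathcal W_j=\sum_{b=0}^{n-1}(m+1-b)=(n-1)(m+1)+1 .
\]
By compactness of the Grassmannian, a subsequence of the $\mathcal W_j$ converges to a subspace $\mathcal W\subset\cP$ of the same dimension. The elements of $\mathcal W$ commute. Also $F\mathcal WF^{-1}\subset\cP$, since $\cP$ is closed under locally uniform limits.

Evaluation at $m+1$ distinct points of the axis is injective on $\cP$. So at one of these points, say $z_0$, the space $\{N(z_0):N\in\mathcal W\}$ has dimension at least $n$. It consists of commuting Hermitian matrices. In a suitable basis it is therefore the space of all real diagonal matrices. Hence $\mathcal W$ contains a simple polynomial, and Lemma~\ref{lem:recognize} applies.
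\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:real}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Necessity was shown in Section~\ref{sec:motivation}. For sufficiency, write
\[
\bn(F)=\sum_\Pi\alpha_\Pi\,\Pi\int_0^T\mathbf d_t\,dt
\]
as a convex combination over permutation matrices $\Pi$. Lyapunov's convexity theorem for vector measures gives a measurable partition of $[0,T]$ into sets $I_\Pi$ with $\int_{I_\Pi}\mathbf d_t\,dt=\alpha_\Pi\int_0^T\mathbf d_t\,dt$. For constant $\mathbf d$, intervals suffice. Define an absolutely continuous path by $\xi_0=0$ and $\dot\xi_t=\Pi\mathbf d_t$ on $I_\Pi$. Then $\xi_T=\bn(F)$.

By Lemma~\ref{lem:smith}, $F=VE_{\xi_T}Q$ with $V,Q\in\Gamma$. For each $t$, use Lemma~\ref{lem:iwasawa} to choose a factorization
\[
E_{\xi_t}Q=R_tF_t,\qquad R_t\in\Gamma,\quad F_t\in\cU .
\]
At the endpoints, choose $(R_0,F_0)=(Q,I)$ and $(R_T,F_T)=(V^{-1},F)$. Since $F_tF_s^{-1}=R_t^{-1}E_{\xi_t-\xi_s}R_s$, Lemma~\ref{lem:smith} gives
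\begin{equation}\label{eq:increment}
\bn(F_tF_s^{-1})=(\xi_t-\xi_s)^\downarrow .
\end{equation}

Let $S_t=F_t'(0)$, where the prime is the derivative in $z$. Then $(F_tF_s^{-1})'(0)=S_t-S_s$. By Lemma~\ref{lem:growth}(b), $S_t$ is symmetric and $\|S_t-S_s\|\le\|\xi_t-\xi_s\|_\infty$. So $S$ is absolutely continuous, and $A_t=\dot S_t$ is a gain.

Fix $z$. By Lemma~\ref{lem:growth}(a), $F_t(z)$ is bounded in $t$. By part (c),
\[
F_t(z)-F_s(z)=z(S_t-S_s)F_s(z)+O(\|\xi_t-\xi_s\|_\infty^2)
\]
uniformly for small $|t-s|$. Thus $F_t(z)$ is absolutely continuous in $t$, and $\dot F_t=zA_tF_t$ wherever $S$ and $\xi$ are differentiable. It follows that $F_tF_s^{-1}$ is the response of $A$ on $[s,t]$. In particular, $F$ is the response on $[0,T]$.

Now combine \eqref{eq:increment} with Lemma~\ref{lem:growth}(b) and with \eqref{eq:necessary}. For $s<t$ we obtain
\[
\bl\Bigl(\int_s^tA_r\,dr\Bigr)\prec\xi_t-\xi_s\prec\int_s^t\bl(A_r)\,dr .
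\]
Divide by $t-s$ and let $t\downarrow s$. By Lebesgue's differentiation theorem, $\bl(A_s)\prec\dot\xi_s\prec\bl(A_s)$ for a.e.\ $s$. Hence $\bl(A_s)=\dot\xi_s^\downarrow=\mathbf d_s$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the statement for a transition matrix $X$. The statement for covariances follows by considering all $X$ with $X\Sigma_0X^\top=\Sigma_T$.

The implications (v)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. The implication (ii)$\Rightarrow$(iii) is \eqref{eq:necessary}, and (iii)$\Rightarrow$(i) is Theorem~\ref{thm:real} with $\mathbf d_t=\bl_D$.

Assume (iv). The permutations of $\bl_D$ lie in an affine space of dimension $n-1$. By Carath\'eodory's theorem, $\bl(H)/T$ is a convex combination of at most $n$ of them. So there is a path $\xi$ on $[0,T]$ from $0$ to $\bl(H)$ with at most $n$ affine pieces, each with a velocity of the form $\Pi\bl_D$. Lemma~\ref{lem:generator} then gives (v), with $U_t=O_t^\top\Pi$ on the corresponding piece.

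It remains to prove (i)$\Rightarrow$(iv). Rescale time, so that $X$ is the transition matrix of a gain on $[0,1]$ with constant spectrum $\mu=T\bl_D$.

\medskip\noindent\emph{Step 1: a penalized problem.}
The set $C=\{A\in\mathbb S^n:\bl(A)\prec\mu\}$ is compact, convex and invariant under orthogonal conjugation. With distances measured in the Frobenius norm, put
\[
\phi_j(A)=\|A\|_F^2+j\dist(A,C)^2,\qquad
J_j(A_\cdot)=\int_0^1\phi_j(A_t)\,dt+j\|X_1-X\|_F^2 ,
\]
where $\dot X_t=A_tX_t$ and $X_0=I$. The function $\phi_j$ is strongly convex and has a Lipschitz gradient. On $L^2([0,1];\mathbb S^n)$, the map $A_\cdot\mapsto X_1$ is differentiable. It is also weakly sequentially continuous, by Gr\"onwall's inequality and the Arzel\`a--Ascoli theorem. Hence $J_j$ has a minimizer. Comparison with the given gain shows that
\begin{equation}\label{eq:bound}
\min J_j\le\|\mu\|_2^2 .
\end{equation}

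\medskip\noindent\emph{Step 2: the minimizer.}
Fix $j$ and a minimizer $A$. The variation of $X_1$ in a direction $B_\cdot$ is $\int_0^1X_1X_t^{-1}B_tX_t\,dt$. Put
\[
L_t=-2jX_t(X_1-X)^\top X_1X_t^{-1}=M_t+\Omega_t ,
\]
with $M_t$ symmetric and $\Omega_t$ skew-symmetric. Stationarity says that $\nabla\phi_j(A_t)=M_t$ almost everywhere. So we may take $A_t=\psi(M_t)$ for all $t$, where $\psi=(\nabla\phi_j)^{-1}$.

The map $\psi$ is continuous and commutes with orthogonal conjugation. In particular, $\psi(M)$ commutes with every orthogonal matrix that commutes with $M$. Therefore $\psi(M)$ acts as a scalar on each eigenspace of $M$, and $\psi(M)=p(M)$ for a real polynomial $p$ that depends only on $\bl(M)$.

Separating the skew and symmetric parts of $\dot L_t=[A_t,L_t]$ gives
\[
\dot\Omega_t=[A_t,M_t]=0,\qquad\dot M_t=[A_t,\Omega_t].
\]
So $\Omega_t=\Omega$ is constant. Also $\frac{d}{dt}\tr M_t^k=k\tr(M_t^{k-1}[A_t,\Omega])=0$ for all $k\ge1$, so $\bl(M_t)$ is constant. Hence, for a single polynomial $p$,
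\begin{equation}\label{eq:BI}
A_t=p(M_t),\qquad\dot M_t=[p(M_t),\Omega].
\end{equation}
In particular $\bl(A_t)$ is constant. By \eqref{eq:bound}, both $\dist(A_0,C)$ and $\|X_1-X\|_F$ are at most $\|\mu\|_2/\sqrt j$.

\medskip\noindent\emph{Step 3: a simple polynomial of degree one.}
Keep $p$ and $\Omega$ fixed, and perturb $M_0$ in $\mathbb S^n$ so that its eigenvalues are distinct. For a small enough perturbation, the solution of \eqref{eq:BI} exists on $[0,1]$, and the two quantities just estimated change by at most $1/j$. The new gain has constant spectrum by the same trace computation. Call this spectrum $\mu_j$, and call the response $F_j$.

By \eqref{eq:BI}, $\frac{d}{dt}(zM_t+\Omega)=[zA_t,\,zM_t+\Omega]$. Consequently
\[
F_j(z)(zM_0+\Omega)F_j(z)^{-1}=zM_1+\Omega .
\]
The polynomial $N_j=i(zM_0+\Omega)$ is Hermitian on the axis. It is simple, because $M_0$ has distinct eigenvalues.

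\medskip\noindent\emph{Step 4: the limit.}
We have $F_j(1)\to X$. Along a subsequence, $\mu_j\to\mu'$ with $\mu'\prec\mu$. Also $\|F_j(z)\|\le e^{c|z|}$ with $c$ independent of $j$. By Montel's theorem, a further subsequence converges locally uniformly to some $F\in\cU$ with $F(1)=X$.

By \eqref{eq:basic}, $\log\bs(F_j(x))\prec x\mu_j$ for all $x>0$. In the limit, $\log\bs(F(x))\prec x\mu$, so $\bn(F)\prec\mu$. Lemma~\ref{lem:limit} gives $F=F_H$ for a generator $H$. By Lemma~\ref{lem:generator}, $\bl(H)=\bn(F)\prec T\bl_D$. This is (iv).
\end{proof}

\section{Reachable Spectra, Averaging and Minimum Time}\label{sec:consequences}

We first identify the sharp form of \eqref{eq:SG}. Necessity here needs only \eqref{eq:basic} and a classical inequality.

\begin{corollary}\label{cor:spec}
A vector $\ell$ in decreasing order equals $\log\bl(\Sigma_T)$ for some $\Sigma_T\in\cR(\Sigma_0,D,T)$ if and only if
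\begin{equation}\label{eq:lidskii}
\ell-\log\bl(\Sigma_0)\prec2T\bl_D .
\end{equation}
\end{corollary}

\begin{proof}
The Gel'fand--Naimark inequality states that $\log\bs(XY)-\log\bs(Y)\prec\log\bs(X)$ for invertible $X,Y$ \cite[Theorem III.4.5]{Bhatia}. Take $Y=\Sigma_0^{1/2}$ and use \eqref{eq:basic}. For the converse, apply Theorem~\ref{thm:main}(ii) to a constant gain that is diagonal in an eigenbasis of $\Sigma_0$.
\end{proof}

Summing the first $k$ entries in \eqref{eq:lidskii} recovers \eqref{eq:SG}. The next corollary describes how the full reachable set depends on the constraint.

\begin{corollary}\label{cor:structure}
Let $D,D'$ be diagonal with entries in decreasing order, and let $T,T'>0$.
\begin{enumerate}
\item[(a)] $\cR(\Sigma_0,D,T)$ is compact. It is unchanged if \eqref{eq:control} is relaxed to $\bl(A_t)\prec\bl_D$.
\item[(b)] $\cR(\Sigma_0,D,T)\subset\cR(\Sigma_0,D',T')$ if and only if $T\bl_D\prec T'\bl_{D'}$.
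\item[(c)] Using the spectrum of $D$ for time $T$ and that of $D'$ for time $T'$, in either order, reaches exactly $\cR(\Sigma_0,TD+T'D',1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:growth}(a), the condition $\bn(F)\prec\mu$ is equivalent to $\log\bs(F(x))\prec x\mu$ for all $x>0$. It is therefore preserved under limits of $\mu$ and locally uniform limits of $F$. The bound on $\|F(z)\|$ in that lemma and Montel's theorem give compactness. The rest of (a), and sufficiency in (b), follow from Theorem~\ref{thm:main}(ii). For necessity in (b), apply Corollary~\ref{cor:spec} to $\ell=\log\bl(\Sigma_0)+2T\bl_D$. Part (c) follows from Theorem~\ref{thm:real}.
\end{proof}

In \cite{SEAG,SG}, constant spectra are derived from the optimality conditions of differentiable costs. We obtain a comparison that holds for every gain and needs no differentiability.

\begin{corollary}\label{cor:cost}
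For every gain $B$ on $[0,T]$ there is a real-analytic gain $A$ with constant spectrum and the same transition matrix such that
\[
\int_0^T\phi(A_t)\,dt\le\int_0^T\phi(B_t)\,dt
\]
for all convex $\phi:\mathbb S^n\to\mathbb R$ that are invariant under orthogonal conjugation.
\end{corollary}

\begin{proof}
Put $\bl_D=\frac1T\int_0^T\bl(B_t)\,dt$, and take $H$ from Theorem~\ref{thm:main}(iv). Lemma~\ref{lem:generator} with $\xi_t=t\bl(H)/T$ gives an analytic gain with spectrum $\bl(H)/T\prec\bl_D$. Then $\phi(A_t)\le\phi(D)$ by convexity and invariance. Finally, $T\phi(D)\le\int_0^T\phi(B_t)\,dt$ by Jensen's inequality.
\end{proof}

Lastly, the eigenvalues determine the minimum time up to an additive constant that does not depend on the two covariances.

\begin{corollary}\label{cor:time}
Let $D=\diag(d_1,\dots,d_n)\ne0$ be traceless, and let $\Sigma_0\ne\Sigma_1$ in $\mathbb S^n_{++}$ have equal determinants. Put $g(\xi)=\max_{k<n}s_k(\xi)/s_k(\bl_D)$. Then $\Sigma_1\in\cR(\Sigma_0,D,T)$ if and only if $T\ge\tau$, where
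\[
\tau=\min\bigl\{g(\bl(H)):\ H\text{ a generator},\ F_H(1)\Sigma_0F_H(1)^\top=\Sigma_1\bigr\}.
\]
With $\tau_0=\frac12\,g\bigl(\log\bl(\Sigma_1)-\log\bl(\Sigma_0)\bigr)$, one has
\[
\tau_0\le\tau\le\tau_0+\frac{\pi n}{2\min\{d_1,-d_n\}} .
\]
\end{corollary}

\begin{proof}
The sequence $s_k(\bl_D)$ is concave in $k$, so $s_k(\bl_D)\ge\min\{d_1,-d_n\}>0$ for $1\le k<n$. For $\xi$ with zero sum, $\xi\prec T\bl_D$ is equivalent to $g(\xi)\le T$.

Choose a skew-symmetric $W$ with $\|W\|\le\pi$ such that $e^W$ carries an ordered eigenbasis of $\Sigma_0$ to one of $\Sigma_1$. Consider the path $e^{tW}\Sigma_0e^{-tW}$ for $0\le t\le1$. In its moving eigenbasis, it solves \eqref{eq:lyap} with the gain
\[
B_{ab}=W_{ab}\,\frac{\lambda_b(\Sigma_0)-\lambda_a(\Sigma_0)}{\lambda_b(\Sigma_0)+\lambda_a(\Sigma_0)} .
\]
This gain is traceless and $\|B\|_F\le\|W\|_F\le\pi\sqrt n$. Hence $s_k(\bl(B))\le\frac12\sqrt n\,\|B\|_F\le\pi n/2$. Follow it by a constant commuting gain that corrects the eigenvalues. By Theorem~\ref{thm:main}(ii), the time in the stated upper bound is feasible.

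The feasible times form a half-line by Corollary~\ref{cor:structure}(b). Its infimum is positive because $\Sigma_0\ne\Sigma_1$, and it is attained by the compactness argument in the proof of that corollary. Every generator in the formula for $\tau$ has $\bl(H)$ with zero sum, by Lemma~\ref{lem:growth}(a) and the equality of determinants. The formula now follows from Theorem~\ref{thm:main}(iv), and the lower bound from Corollary~\ref{cor:spec}.
\end{proof}

\section{Examples}\label{sec:examples}

Let $n=3$ and $D=\diag(2,0,-2)$, as in \cite[Section 8]{SG}.

\subsection{A spectrum that cannot be reached}
Take $T=\frac14$, $\log\bl(\Sigma_0)=(3,0,-3)$ and $\ell=(4,-2,-2)$. Condition \eqref{eq:SG} and its time-reversed form both hold, since $(4,-2,-2)\prec(4,0,-4)$ and $(3,0,-3)\prec(5,-2,-3)$. However, the difference $(1,-2,1)$ is not majorized by $(1,0,-1)$. By Corollary~\ref{cor:spec}, no covariance with this logarithmic spectrum is reachable.

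\subsection{Merging pulses}
Let $P_1,\dots,P_4$ be arbitrary orthogonal projections of rank one, and let $X=e^{P_1}e^{-P_2}e^{P_3}e^{-P_4}$. The traces cancel, so $X$ is also the product of the four factors $e^{\pm(P_a-I/3)}$. By \eqref{eq:basic}, an admissible gain needs time at least $\frac13$ to produce one such factor. Producing them one after another therefore takes time at least $\frac43$. But the ordered spectra of the four pulses add up to $(2,0,-2)$. By Theorem~\ref{thm:main}, $X$ is reached in time $T=1$, with at most two switches.

\subsection{Steering without an isotropic stop}
The example in \cite{SG} steers $\diag(4,1,\frac14)$ to $\diag(9,1,\frac19)$ rotated by $\pi/4$ about the second axis. The route used there passes through $I$ and needs time $\frac14\log36\approx0.896$.

Instead, rotate $\diag(e^r,1,e^{-r})$ by an angle $\theta$, and move $(r,\theta)$ affinely from $(\log4,0)$ to $(\log9,\pi/4)$ in unit time. The gain has eigenvalues $(b_t,0,-b_t)$, where
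\[
b_t^2=\tfrac14\dot r^2+\dot\theta^2\tanh^2r\le\bigl(\log\tfrac32\bigr)^2+\bigl(\tfrac{10\pi}{41}\bigr)^2<0.87^2 .
\]
By Theorem~\ref{thm:main}(ii), every $T\ge0.435$ is feasible. By Corollary~\ref{cor:time}, no $T<\frac12\log\frac32\approx0.203$ is feasible.

\section{Conclusion}\label{sec:conclusion}

For every positive definite initial covariance, the isospectral reachable set is the image of the generators with $\bl(H)\prec T\bl_D$ under the map $H\mapsto F_H(1)\Sigma_0F_H(1)^\top$. The matrices $F_H(1)$ themselves are exactly the reachable transition matrices. An eigenvalue schedule influences these sets only through its integral. For a constant schedule, $n-1$ switches between analytic arcs always suffice.

The description is parametric. Evaluating $F_H$ requires a Birkhoff factorization, and we do not provide an efficient algorithm for deciding whether a given covariance is reachable. We also do not know whether the degree bound $n(n-1)/2$ or the switching bound $n-1$ can be lowered.

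\begin{thebibliography}{99}

\bibitem{SEAG} R. Sabbagh, A. Eldesoukey, M. Abdelgalil and T. T. Georgiou. On the isospectral nature of minimum-shear covariance control. arXiv:2604.07608, 2026.

\bibitem{SG} R. Sabbagh and T. T. Georgiou. Isospectral steering. arXiv:2604.23895, 2026.

\bibitem{KBG} N. Khaneja, R. Brockett and S. J. Glaser. Time optimal control in spin systems. \emph{Phys. Rev. A}, 63:032308, 2001.

\bibitem{BCG} U. Boscain, T. Chambrion and J.-P. Gauthier. On the $K+P$ problem for a three-level quantum system: optimality implies resonance. \emph{J. Dynam. Control Systems}, 8:547--572, 2002.

\bibitem{BR} U. Boscain and F. Rossi. Invariant Carnot--Carath\'eodory metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces. arXiv:0709.3997, 2007.

\bibitem{LB} M. T. C. Lau and A. Bravo-Doddoli. Optimal synthesis on the special linear group. arXiv:2610.16222, 2026.

\bibitem{LZT} F. Liu, Y. Zhang and P. Tsiotras. Reachability analysis of the state transition and state covariance matrices for an LTV system. arXiv:2604.24691, 2026.

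\bibitem{Potapov} V. P. Potapov. The multiplicative structure of $J$-contractive matrix functions. \emph{Amer. Math. Soc. Transl. (2)}, 15:131--243, 1960.

\bibitem{PS} A. Pressley and G. Segal. \emph{Loop Groups}. Oxford University Press, 1986.

\bibitem{Nordgren} E. A. Nordgren. On quasi-equivalence of matrices over $H^\infty$. \emph{Acta Sci. Math. (Szeged)}, 34:301--310, 1973.

\bibitem{KM} M. Kapovich and J. J. Millson. A path model for geodesics in Euclidean buildings and its applications to representation theory. \emph{Groups Geom. Dyn.}, 2:405--480, 2008.

\bibitem{LT} L.-C. Li and C. Tomei. The complete integrability of a Lie--Poisson system proposed by Bloch and Iserles. arXiv:math/0512246, 2005.

\bibitem{BFPP} F. E. Burstall, D. Ferus, F. Pedit and U. Pinkall. Harmonic tori in symmetric spaces and commuting Hamiltonian systems on loop algebras. \emph{Ann. of Math.}, 138:173--212, 1993.

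\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.

\bibitem{dB} L. de Branges. \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall, 1968.

\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Lax} P. D. Lax. Translation invariant spaces. \emph{Acta Math.}, 101:163--178, 1959.

\bibitem{GK} I. C. Gohberg and M. G. Krein. Systems of integral equations on a half line with kernels depending on the difference of arguments. \emph{Amer. Math. Soc. Transl. (2)}, 14:217--287, 1960.

\bibitem{Brander} D. Brander. Loop group decompositions in almost split real forms and applications to soliton theory and geometry. arXiv:0805.1979, 2008.

\end{thebibliography}
\end{document}
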